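# Composite goodness-of-fit testing with the Kernel Stein Discrepancy in growing dimension: estimating the parameter beats knowing it

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives the asymptotic distribution of the composite Kernel Stein Discrepancy test of Baier, Brück and Reimoser (2025) for the Gaussian family when the dimension $d$ grows, the bandwidth is of order $\sqrt d$ and $d^2/n\to0$. Estimating the mean and covariance reduces the spread of the statistic from order $d^{1/2}$ to order $d^{-1/2}$. Against a non-Gaussian direction, the composite test therefore needs fewer observations, by a factor of order $d$, than the test that uses the true parameter. Two published bootstrap schemes lose this gain and a further factor $\sqrt d$. The parametric and the influence-adjusted bootstrap have the nominal size if and only if $d^{5/2}/n\to0$. We give a recentred test that is valid in the whole regime and determine its limiting power.

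## 1 Introduction

A model is usually checked on the data to which it was fitted. The corresponding testing problem is composite: given a sample from $Q$, one tests
$$H_0^C:\ Q\in\{P_\theta\}_{\theta\in\Theta}\qquad\text{against}\qquad H_1^C:\ Q\notin\{P_\theta\}_{\theta\in\Theta}.$$
Key et al. (2025) proposed to do so by inserting an estimator into the Kernel Stein Discrepancy (KSD) of Liu et al. (2016) and Chwialkowski et al. (2016). Baier et al. (2025) showed that the estimator adds a disturbance term to the limit law, and designed a bootstrap to reproduce it. Huang and Niu (2025) proved the validity of a parametric and an influence-adjusted bootstrap, and derived their local power. All of this theory keeps the dimension fixed.

Baier et al. interpret the disturbance term as additional noise. In their simulations, which use the $d$-variate Gaussian family and the bandwidth $c\sqrt d$, both calibration and power change with $d$. This suggests a question: *what does it cost to estimate the parameter when $d$ is large?*

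We show that the cost is negative. The disturbance term cancels almost all the randomness of the statistic, leaving a shift of order $d$ and fluctuations of order $d^{-1/2}$. A test benefits only if its critical value reproduces the shift to that accuracy. For the Gaussian mixture used as the alternative by Baier et al., the sample sizes at which power appears are as follows.

| Parameter | Critical value | Sample size |
|---|---|---|
| estimated | recentred (Algorithm 1) | $d^{5/2}$ |
| known | exact | $d^{7/2}$ |
| estimated | wild bootstrap, or bootstrap of Baier et al. | $d^{4}$ |

It is classical that efficient estimation projects the scores out of the empirical process (Durbin, 1973), and Stephens (1974) observed that this can improve the power of univariate normality tests. In growing dimension, kernel tests without estimated parameters were analysed by Huang et al. (2023), Gao and Shao (2023) and Yan and Zhang (2023). From this literature and from El Karoui (2010) we borrow the expansion of the kernel around the typical distance. Our result for a known parameter is a routine counterpart of theirs. The new difficulty is that about $d^2/2$ estimated parameters remove the leading terms, so their effect must be followed to relative accuracy $d^{-3/2}$.

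In fixed dimension, Ebner et al. (2022) used a Fourier representation like ours for a Stein test of normality. Henze (1997) showed that very wide kernels reduce a related test to measures of skewness, and our leading term is of this kind.

Section 2 recalls the KSD and Section 3 derives the limit laws. Section 4 treats the bootstrap, and Section 5 works out the mixture example. The Appendix contains the proofs.

## 2 The KSD

Let $P_\theta=\mathcal N(\nu,\Sigma)$ with $\theta=(\nu,\Sigma)$ and score $s_\theta(x)=-\Sigma^{-1}(x-\nu)$. For a kernel $k=k(x,x')$, the KSD is defined by $\mathrm{KSD}^2_Q(P_\theta)=\mathbb E_{X,X'\sim Q}[h_\theta(X,X')]$, with the core
$$h_\theta(x,x')=s_\theta(x)^Ts_\theta(x')\,k+s_\theta(x)^T\nabla_{x'}k+s_\theta(x')^T\nabla_xk+\sum_{j=1}^d\frac{\partial^2k}{\partial x_j\partial x'_j}.$$

Let $X_1,\dots,X_n$ be i.i.d. from $Q$, and write $U_nf=\frac1{n(n-1)}\sum_{i\ne j}f(X_i,X_j)$. From now on $\theta_0=(\nu,\Sigma)$ denotes the mean and covariance of $Q$. Their empirical versions, with divisor $n$, are $\hat\theta_n=(\hat\nu,\hat\Sigma)$. We study
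$$T_n=nU_nh_{\hat\theta_n},\qquad V_n=\frac1n\sum_{i,j}h_{\hat\theta_n}(X_i,X_j),\qquad T_n^0=nU_nh_{\theta_0}.$$
Here $T_n$ is the statistic of Baier et al., $V_n$ is its $V$-statistic version, and $T_n^0$ requires knowledge of $\theta_0$. The strength of an alternative is measured by
$$\Delta_n=n\,\mathrm{KSD}_Q^2(P_{\theta_0}).$$

## 3 Asymptotic distribution of the composite KSD estimator in growing dimension

### 3.1 Assumptions

The dimension and the distribution $Q$ may depend on $n$.

**Assumption 1.** $d\to\infty$ and $d^2/n\to0$.

Thus the number of parameters is of smaller order than the sample size.

**Assumption 2.** $X=\nu+BY$, where the eigenvalues of $\Sigma=BB^T$ lie in a fixed compact subset of $(0,\infty)$. The coordinates of $Y$ are independent, and all but the first are standard normal. The first coordinate $\zeta$ has mean $0$ and variance $1$, and $\sup_n\mathbb E|\zeta|^p<\infty$ for every $p$.

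The null hypothesis holds exactly when $\zeta$ is normal.

**Assumption 3.** $k(x,x')=\psi(|x-x'|^2/(2d))$, where $\psi(t)=\mathbb E_a[e^{-at}]$ for a positive random variable $a$ whose law is fixed and has all moments finite.

The constant $a=c^{-2}$ gives the Gaussian kernel with bandwidth $c\sqrt d$. Gamma distributions give the inverse multiquadric kernels.

### 3.2 Asymptotic distribution of $T_n$ and $T_n^0$

Put $s=\operatorname{tr}\Sigma/d$, $\Gamma=a\Sigma/d$, $\Gamma_j=\Gamma(I+j\Gamma)^{-1}$ and $D_j=\det(I+j\Gamma)^{-1/2}$. Define
$$\begin{aligned}
b(\Sigma)&=\mathbb E_a\Big[D_2\big\{(1+\operatorname{tr}\Gamma_2)\operatorname{tr}\Sigma^{-1}+\operatorname{tr}(\Sigma^{-1}\Gamma_2)\big\}\Big],\\
\sigma=\sigma(\Sigma)&=\psi''(s)\,d^{-2}\Big\{\tfrac32(\operatorname{tr}\Sigma^2)^2\operatorname{tr}\Sigma^{-2}+2d^2\operatorname{tr}\Sigma^2\Big\}^{1/2},\\
\sigma_0&=\psi(s)\,(2\operatorname{tr}\Sigma^{-2})^{1/2},\qquad \omega=\psi(s)-s\psi'(s),\qquad t_n=\frac dn\operatorname{tr}\Sigma^{-1}.
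\end{aligned}$$
Then $\omega$ is bounded away from $0$ and $1$, and
$$b(\Sigma)\asymp d,\qquad\sigma_0\asymp d^{1/2},\qquad\sigma\asymp d^{-1/2},\qquad t_n\asymp d^2/n.$$

**Theorem 1 (Estimated parameter).** *Under Assumptions 1–3 there are random variables $N_n\xrightarrow{d}\mathcal N(0,1)$ such that*
$$T_n=\Delta_n-b(\Sigma)-\omega t_n+\sigma N_n+o_{\mathbb P}(\sigma+\Delta_n),\tag{1}$$
$$T_n+b(\hat\Sigma)=\Delta_n+\sigma N_n+o_{\mathbb P}(\sigma+\Delta_n).\tag{2}$$

**Theorem 2 (Known parameter).** *Under Assumptions 1–3 there are $N_n'\xrightarrow{d}\mathcal N(0,1)$ such that*
$$T_n^0=\Delta_n+\sigma_0N'_n+o_{\mathbb P}(\sigma_0+\Delta_n).$$

The two statistics carry the same signal $\Delta_n$, but $\sigma_0/\sigma\asymp d$. To see why, expand the core in Hermite polynomials. The parts of degree one, two and three contribute variances of order $d$, $1$ and $1/d$, although each has a trace of order $d$. Fitting the mean and covariance removes the first two parts. Their variance disappears, and their trace becomes the shift $-b(\Sigma)$.

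Fix a level $\gamma\in(0,1)$ and let $z_\gamma=\Phi^{-1}(1-\gamma)$, with $\Phi$ the standard normal distribution function. By Theorem 2, the test that compares $T_n^0$ with its exact null quantile has power $\Phi(\Delta_n/\sigma_0-z_\gamma)+o(1)$.

## 4 Bootstrapping the KSD in growing dimension

Each test below rejects when the statistic exceeds the conditional $(1-\gamma)$-quantile of its bootstrap version. Throughout, $W_1,\dots,W_n$ are independent Rademacher variables.

### 4.1 The wild bootstrap and the corrected Efron bootstrap

The wild bootstrap of Key et al. amounts to comparing $T_n$ with
$$T_n^{w}=\frac1{n-1}\sum_{i\ne j}W_iW_jh_{\hat\theta_n}(X_i,X_j).$$
Baier et al. resample with replacement, compute $\theta_n^\star$ and $U_n^\star$ from the resample, and use
$$T_n^\star=nU_n^\star h_{\theta_n^\star,n}+n(\theta_n^\star-\hat\theta_n)^T\big(U_n^\star\nabla_\theta h_{\theta_n^\star}-U_n\nabla_\theta h_{\hat\theta_n}\big).$$
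Here $h_{\theta,n}$ is $h_\theta$ centred in both arguments under the empirical measure of the data.

**Theorem 3.** *Under Assumptions 1–3, calibrate $T_n$ by $T_n^w$ or by $T_n^\star$. The rejection probability tends to $0$ if $\limsup\Delta_n/b(\Sigma)<1$, and to $1$ if $\liminf\Delta_n/b(\Sigma)>1$.*

**Remark 1.** The two schemes behave alike for a reason that is already visible in fixed dimension. Theorem 1 of Baier et al. states the limit $Z_1+Z_2^TZ_3+Z_3^TH^*Z_3$, where $H^*$ is the Hessian of the squared KSD, and their bootstrap reproduces this expression. Taylor's formula, however, puts a factor $\frac12$ in front of the last term. In the Gaussian model the limit with this factor has mean $-b(\Sigma)$, while the expression without it has mean $0$. Our proofs use neither expression.

### 4.2 The parametric and the influence-adjusted bootstrap

The parametric bootstrap recomputes the statistic, including the estimator, on a sample from $P_{\hat\theta_n}$.

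For the influence-adjusted bootstrap of Huang and Niu, write $h_\theta(x,x')=\langle\xi_\theta(x),\xi_\theta(x')\rangle$ with the Stein feature $\xi_\theta$. This scheme compares $V_n$ with $\|n^{-1/2}\sum_i(W_i-\bar W)\hat\Psi_i\|^2$, where
$$\hat\Psi_i=\xi_{\hat\theta_n}(X_i)+\frac1n\sum_l\nabla_\theta\xi_{\hat\theta_n}(X_l)\,\hat I_i,\qquad\hat I_i=\big(X_i-\hat\nu,\ (X_i-\hat\nu)(X_i-\hat\nu)^T-\hat\Sigma\big).$$
Both schemes capture the shift $b(\Sigma)$, but both make an error of order $t_n$.

**Theorem 4.** *Under $H_0^C$ and Assumptions 1–3, the rejection probability is $\Phi(\lambda t_n/\sigma-z_\gamma)+o(1)$, where*

1. *$\lambda=\omega$ for the parametric bootstrap of $T_n$;*
2. *$\lambda=-(1-\omega)$ for the parametric bootstrap of $V_n$;*
3. *$\lambda=1-\omega$ for the influence-adjusted bootstrap.*

*Each of these tests has asymptotic size $\gamma$ if and only if $d^{5/2}/n\to0$. If $d^{5/2}/n\to\infty$, the first and the third reject a true hypothesis with probability tending to one.*

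### 4.3 A recentred test

By (2), the term $t_n$ disappears if the estimated shift is made part of the statistic.

> **Algorithm 1: A recentred KSD test**
>
> 1. Compute $\hat\theta_n$ and $\tilde T_n=T_n+b(\hat\Sigma)$.
> 2. Draw samples of size $n$ from $P_{\hat\theta_n}$ and repeat Step 1 on each of them.
>
> **Decision:** Reject $H_0^C$ if $\tilde T_n$ exceeds the $(1-\gamma)$-quantile of the distribution generated in Step 2.

**Corollary 1.** *Under Assumptions 1–3, Algorithm 1 rejects with probability $\Phi(\Delta_n/\sigma-z_\gamma)+o(1)$. In particular, its size tends to $\gamma$. The same holds for the test that rejects when $\tilde T_n>z_\gamma\sigma(\hat\Sigma)$.*

## 5 The Gaussian mixture example

Baier et al. simulate from $Q_\mu=\frac12\mathcal N(\mu e_1,I)+\frac12\mathcal N(-\mu e_1,I)$ and use the Gaussian kernel, so that $a=c^{-2}$. Fix $\mu>0$. Assumption 2 holds with $\Sigma=\operatorname{diag}(1+\mu^2,1,\dots,1)$ and a symmetric $\zeta$ whose fourth cumulant is $-2\mu^4/(1+\mu^2)^2$.

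Put $C_\mu=\frac53\mu^8/(1+\mu^2)^2$. Lemma 1 below and the formulas of Section 3.2 give
$$\Delta_n\sim C_\mu a^3e^{-a}\frac n{d^3},\qquad\sigma\sim a^2e^{-a}\sqrt{\frac7{2d}},\qquad\sigma_0\sim e^{-a}\sqrt{2d},\qquad b(\Sigma)\sim(1+a)e^{-a}d.$$

| Test | Power, up to $o(1)$ |
|---|---|
| Algorithm 1 | $\Phi\big(\sqrt{2/7}\,C_\mu a\,nd^{-5/2}-z_\gamma\big)$ |
| Known parameter | $\Phi\big(\sqrt{1/2}\,C_\mu a^3\,nd^{-7/2}-z_\gamma\big)$ |
| $T_n^w$ or $T_n^\star$ | $0$ or $1$, according as $\lim nd^{-4}$ is below or above $(1+a)/(C_\mu a^3)$ |

To reach the same power as Algorithm 1, the test with known parameter needs asymptotically $2c^4d/\sqrt7$ times as many observations. For small $c$ this factor is large only in high dimension. Our limits therefore say nothing about the level simulations of Baier et al., where $c=0.2$ and $d\le4$.

More generally, let $\zeta$ have a fixed law whose first non-Gaussian moment has order $j\ge4$. The three critical sample sizes are then $d^{j-3/2}$, $d^{j-1/2}$ and $d^j$. For $j=3$ the last two formulas still hold, and Algorithm 1 is consistent whenever $d^2/n\to0$. Its critical sample size then lies outside Assumption 1, and we do not determine it.

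## Appendix A: Proofs

### A.1 Notation

All the tests are invariant under translations and orthogonal maps. By the polar decomposition of $B$ we may therefore assume that $X=\Sigma^{1/2}Y$. Put
$$A=\Sigma^{-1},\qquad\vartheta=1-\omega,\qquad\bar a=\mathbb E_a[a],\qquad H_z=zz^T-I.$$
We reparametrize linearly, so that $\theta=(\nu,S)$ now stands for $\mathcal N(\Sigma^{1/2}\nu,\Sigma^{1/2}S\Sigma^{1/2})$. Then $\theta_0=(0,I)$ and $\hat\theta_n=(\bar Y,\hat S)$.

Let $\mathbb Q_n$ be the empirical measure of $Y_1,\dots,Y_n$, and let $\mathbb G_nf=\sqrt n(\mathbb Q_nf-\mathbb Ef(Y))$. The characteristic functions of $\mathbb Q_n$, $Y$ and $\mathcal N(0,I)$ are $\varphi_n$, $\varphi$ and $\varphi_0$.

Independently of everything else, draw $a$ and then $u\sim\mathcal N(0,\Gamma)$. The symbol $\mathbb E_u$ integrates over both. On $\mathbb C^d$-valued functions with $f(-u)=\overline{f(u)}$ we use the real inner product $\langle f,g\rangle=\mathbb E_u[f^*Ag]$. Since $k(\Sigma^{1/2}x,\Sigma^{1/2}y)=\mathbb E_ue^{\mathrm iu^T(x-y)}$,
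$$h_\theta(\Sigma^{1/2}x,\Sigma^{1/2}y)=\langle\xi_\theta(x),\xi_\theta(y)\rangle,\qquad\xi_\theta(z)=\big(S^{-1}(z-\nu)-\mathrm iu\big)e^{\mathrm iu^Tz}.$$
Define
$$\xi=\xi_{\theta_0},\qquad\chi(z)=z+\mathrm iH_zu,\qquad\eta=\varphi_0\chi,\qquad\Psi=\xi-\eta,\qquad r(z)=e^{\mathrm iu^Tz}-\varphi_0\cdot(1+\mathrm iu^Tz).$$
By the generating function of the Hermite polynomials, $\eta$ is the part of $\xi$ of Hermite degree at most two. Moreover,
$$\Psi(z)=z\,r(z)-\mathrm iu\,(e^{\mathrm iu^Tz}-\varphi_0).\tag{A1}$$
If a probability measure $P$ has mean $\nu$, covariance $S$ and characteristic function $\varphi_P$, direct substitution gives
$$S\,P\xi_{(\nu,S)}=P\Psi-(P\chi)(\varphi_P-\varphi_0)+\mathrm i\nu(\nu^Tu)\varphi_P,\qquad P\|\xi_{(\nu,S)}\|^2=\operatorname{tr}(AS^{-1})+\bar a.\tag{A2}$$

We write $V=\mathcal O(c_n)$ if $(\mathbb E|V|^p)^{1/p}\le C_pc_n$ for every $p$. The expectation includes $a$ and $u$, and $|\cdot|$ is the Euclidean or Frobenius norm. Such bounds can be multiplied, by Hölder's inequality. We use four standard facts.

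**(F1)** For independent copies $x,y$ of $Y$ and a fixed matrix $M$, both $x^TMx-\operatorname{tr}M$ and $x^TMy$ are $\mathcal O(|M|)$. For a fixed vector $v$, we have $v^Tx=\mathcal O(|v|)$ (Whittle, 1960).

**(F2)** If $f(Y)=\mathcal O(c_n)$, then $\mathbb G_nf=\mathcal O(c_n)$. This is the Marcinkiewicz–Zygmund inequality in Hilbert space, and it also applies conditionally.

**(F3)** $\|\hat S-I\|_{op}=\mathcal O(\sqrt{d/n})$. For the Gaussian block this follows from Davidson and Szarek (2001, Theorem II.13). For the first row and for $\bar Y$ it follows from (F2).

**(F4)** For a fixed vector $v$, we have $v^Tu=\mathcal O(|v|/\sqrt d)$. By duality, this and (F1) give, for scalar functions $w$,
$$|\mathbb E_u[u\,w(u)]|^2\le Cd^{-1}\mathbb E_u|w|^2,\qquad|\mathbb E[H_Yw(Y)]|^2\le C\,\mathbb E|w(Y)|^2.$$

In particular $u$, $u^TY$ and $r(Y)$ are $\mathcal O(1)$, while $\xi(Y)$, $\chi(Y)$ and $\Psi(Y)$ are $\mathcal O(\sqrt d)$. Assumption 1 is mostly used through
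$$\sqrt{d/n}+d^{3/2}/n+d(d/n)^{3/2}=o(d^{-1/2}).$$

We also need a consequence of Theorem 1 of Hall (1984). Let $g_n$ be symmetric degenerate cores with $v_n=\mathbb Eg_n^2$. Suppose that $\mathbb Eg_n^4=o(nv_n^2)$ and that the integral operator with kernel $g_n$ has norm $o(\sqrt{v_n})$. Then $n^{-1}\sum_{i\ne j}g_n(Y_i,Y_j)/\sqrt{2v_n}\xrightarrow{d}\mathcal N(0,1)$. Hall's condition involves the trace of the fourth power of the operator, which is at most $v_n$ times its squared norm.

### A.2 Technical results

Since $\mathbb E\chi(Y)=0$, we have $m:=\mathbb E\xi(Y)=\mathbb E\Psi(Y)$ and $\Delta_n=n\|m\|^2$. Put $\tau=\operatorname{tr}\Gamma=as$ and $\tau_2=\operatorname{tr}\Gamma^2$.

**Lemma 1.** *Only the first coordinate of $m$ is nonzero, and $m=\mathcal O(1/d)$. Let $j\ge3$, suppose that the moments of $\zeta$ of order less than $j$ are standard normal, and let $\kappa_j$ be its $j$-th cumulant. Then*
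$$\|m\|=\frac{|\kappa_j|}{(j-1)!}\Big\{(2j-3)!!\,|\psi^{(j-1)}(s)|\,A_{11}(\Sigma_{11}/d)^{j-1}\Big\}^{1/2}+O(d^{-j/2}).$$
*Moreover, $\varphi-\varphi_0=\mathcal O(d^{-1/2}\|m\|+d^{-2})$.*

*Proof.* The coordinates $2,\dots,d$ vanish by Stein's identity. The first equals
$$e^{-(|u|^2-u_1^2)/2}\,\mathbb E\big[(\zeta-\mathrm iu_1)e^{\mathrm iu_1\zeta}\big]=\big(e^{-\tau/2}+\mathcal O(d^{-1/2})\big)\Big(\kappa_j\frac{(\mathrm iu_1)^{j-1}}{(j-1)!}+\mathcal O(d^{-j/2})\Big).$$
Given $a$, we have $u_1\sim\mathcal N(0,a\Sigma_{11}/d)$, and the formula follows. It always applies with $j=3$, so $|\kappa_3|\le C(d\|m\|+d^{-1/2})$. Finally, $|\varphi-\varphi_0|\le|\kappa_3||u_1|^3+Cu_1^4$. ∎

Define
$$K(x,y)=\langle\Psi(x),\Psi(y)\rangle,\qquad L(x,y)=\mathbb E_u[\Psi(x)\Psi(y)^*],\qquad k_r(x,y)=\mathbb E_u[r(x)\overline{r(y)}].$$
For independent copies $x,y$ of $Y$, put
$$\rho=x^TAy,\qquad\beta=x^T\Gamma y,\qquad\alpha_x=(x^T\Gamma x-\tau)/2.$$
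By (F1), $\rho=\mathcal O(\sqrt d)$ and $\beta,\alpha_x=\mathcal O(d^{-1/2})$. The expression
$$\tfrac12\rho(\beta^2-\tau_2)-a\beta+\rho\alpha_x\alpha_y\tag{A3}$$
is $a^2$ times its value at $a=1$. We call that value $K_0(x,y)$.

**Lemma 2.** *For independent copies $x,y$ of $Y$:*

1. *$\langle f(x),g(y)\rangle=\psi(s)\rho+\mathcal O(1)$ for $f,g\in\{\xi,\eta\}$.*
2. *$K(x,y)=\psi''(s)K_0(x,y)+\mathcal O(1/d)$.*
3. *$k_r(x,y)=\mathcal O(1/d)$ and $k_r(x,x)=\vartheta+\mathcal O(d^{-1/2})$.*
4. *$L(x,y)=\mathcal O(1)$ and $L(x,x)=xx^Tk_r(x,x)+\mathcal O(1)$.*
5. *$K(x,x)=\vartheta\operatorname{tr}A+\mathcal O(\sqrt d)$ and $\langle\eta(x),\Psi(x)\rangle=\mathcal O(\sqrt d)$.*
6. *$\mathbb EK(x,x)=\operatorname{tr}A+\bar a-b(\Sigma)+O(1/d)$.*

*Proof.* We compute conditionally on $a$ and average at the end. This is legitimate because all bounds are polynomial in $a$.

Put $w=x-y$, $E_0=e^{-w^T\Gamma w/2}$ and $E_x=D_1e^{-x^T\Gamma_1x/2}$. The weight $\varphi_0^j$ turns $\mathcal N(0,\Gamma)$ into $D_j\,\mathcal N(0,\Gamma_j)$, and $A\Gamma=(a/d)I$. Gaussian integration therefore gives, for all $x,y$,
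$$\begin{aligned}
\langle\xi(x),\xi(y)\rangle&=E_0\big\{\rho+a-\tfrac ad|w|^2-\tfrac adw^T\Gamma w\big\},\\
\langle\xi(x),\eta(y)\rangle&=E_x\big\{(y+H_y\Gamma_1x)^TA(x+\Gamma_1x)-\operatorname{tr}(H_yA\Gamma_1)\big\},\\
\langle\eta(x),\eta(y)\rangle&=D_2\big\{\rho+\operatorname{tr}(H_xAH_y\Gamma_2)\big\},\\
k_r(x,y)&=E_0-(E_x+E_y)(1+x^T\Gamma_1y)+D_2(1+x^T\Gamma_2y).
\end{aligned}\tag{A4}$$

For independent $x,y$ we have $x^T\Gamma_jy=\beta+\mathcal O(d^{-3/2})$. Up to errors $\mathcal O(d^{-3/2})$,
$$\log E_0=-\tau+\beta-\alpha_x-\alpha_y,\qquad\log E_x=-\tau-\alpha_x+\tfrac34\tau_2,\qquad\log D_2=-\tau+\tau_2.$$
These logarithms are nonpositive, so the derivatives of the exponential in Taylor's formula around $-\tau$ are at most one. We obtain
$$k_r(x,y)=e^{-\tau}\big\{\tfrac12(\beta^2-\tau_2)+\alpha_x\alpha_y\big\}+\mathcal O(d^{-3/2}),\qquad E_0-E_x-E_y+D_2=e^{-\tau}\beta+\mathcal O(1/d).$$

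Let $\epsilon=\frac ad(|x|^2+|y|^2)-a=a+\mathcal O(d^{-1/2})$ and $\delta=\frac adx^Ty=\mathcal O(d^{-1/2})$. Up to $\mathcal O(1/d)$, the three braces in (A4) equal
$$\rho-\epsilon+2\delta,\qquad\rho(1+x^T\Gamma_1y)-\epsilon+\delta,\qquad\rho(1+x^T\Gamma_2y)-\epsilon.$$
This proves part 1. It also gives
$$K=\rho k_r-\epsilon(E_0-E_x-E_y+D_2)+\delta(2E_0-E_x-E_y)+\mathcal O(1/d).$$
The term with $\delta$ is $\mathcal O(1/d)$. Part 2 and the first half of part 3 follow.

On the diagonal, $E_x(1+x^T\Gamma_1x)$ and $D_2(1+x^T\Gamma_2x)$ both equal $e^{-\tau}(1+\tau)+\mathcal O(d^{-1/2})$. Since $\mathbb E_a[e^{-\tau}(1+\tau)]=\omega$, (A4) gives the rest of part 3 and part 5.

For part 4, expand $L$ using (A1). The leading term is $xy^Tk_r(x,y)$. The two mixed terms are $\mathcal O(1)$ by (F4), and the last term is bounded by $4\mathbb E_u|u|^2$. This holds for $y=x$ too.

For normal $\zeta$, part 6 holds without error. Indeed, $\eta$ and $\Psi$ are then orthogonal, and $\mathbb E\|\eta(x)\|^2=b(\Sigma)$ by (A4).

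For general $\zeta$, (A4) shows that $K(x,x)=x^TAx\,k_r(x,x)+q(x)$. Here $k_r(x,x)$ and $q(x)$ are polynomials, with $\mathcal O(1)$ coefficients, in $E_x$ and in finitely many quadratic forms whose matrices have operator norm $\mathcal O(1/d)$. Setting $\zeta$ to zero changes each such form by a quadratic polynomial in $\zeta$ of size $\mathcal O(1/d)$. It changes $x^TAx$ by a quadratic polynomial of size $\mathcal O(1)$.

Now expand $k_r(x,x)$ to first order in these changes, with remainder $\mathcal O(d^{-2})$. This writes $K(x,x)$ as a quadratic polynomial in $\zeta$, with coefficients independent of $\zeta$, plus $\mathcal O(1/d)$. The mean of that polynomial does not depend on the law of $\zeta$. ∎

Write $\Psi_c=\Psi-m$, and define $K_c$ and $L_c$ from $\Psi_c$. Since $m=\mathcal O(1/d)$, part 4 and the first statement of part 5 also hold for $L_c$ and $K_c$.

**Lemma 3.** *We have $N_n:=(n\sigma)^{-1}\sum_{i\ne j}K_c(Y_i,Y_j)\xrightarrow{d}\mathcal N(0,1)$. Moreover, for every fixed $g$,*
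$$\mathbb E\langle g,\Psi_c(Y)\rangle^2\le C\|g\|^2/d.\tag{A5}$$

*Proof.* Replace the first coordinates of $x$ and $y$ by independent standard normal variables, and call the results $x^\circ$ and $y^\circ$. This changes $\rho$ by $\mathcal O(1)$, and it changes $\beta,\alpha_x,\alpha_y$ by $\mathcal O(1/d)$. Hence it changes $K_0$ by $\mathcal O(1/d)$. As $K_0$ is odd in each argument, centring Lemma 2(2) gives
$$K_c(x,y)=\psi''(s)K_0(x^\circ,y^\circ)+\mathcal O(1/d).$$
It thus suffices to study (A3) for $a=1$ and standard normal $x,y$.

In an eigenbasis of $\Sigma$, the vector $(\rho/\sqrt d,\sqrt d\beta,\sqrt d\alpha_x,\sqrt d\alpha_y)$ is a normalized sum of $d$ independent centred vectors with bounded moments. Its moments therefore agree, up to $o(1)$, with those of a Gaussian vector of the same covariance. The nonzero covariances are
$$\operatorname{Var}\rho=\operatorname{tr}A^2,\qquad\operatorname{Var}\beta=\tau_2,\qquad\operatorname{Cov}(\rho,\beta)=1,\qquad\operatorname{Var}\alpha_x=\operatorname{Var}\alpha_y=\tau_2/2.$$
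Wick's formula gives
$$\mathbb EK_0^2=\tfrac14(2\tau_2^2\operatorname{tr}A^2+4\tau_2)+\tfrac14\tau_2^2\operatorname{tr}A^2+o(1/d).$$
Hence $2\mathbb EK_c^2\sim\sigma^2$.

Let $\mathcal H(x)$ be the third Hermite tensor, with entries $x_ix_jx_l-x_i\delta_{jl}-x_j\delta_{il}-x_l\delta_{ij}$. Then
$$\mathcal H(x)^T(A\otimes\Gamma\otimes\Gamma)\mathcal H(y)=\rho\beta^2-\tfrac2d\beta(|x|^2+|y|^2-d-3)-\rho(x^T\Gamma^2x+y^T\Gamma^2y-\tau_2),$$
which equals $\rho(\beta^2-\tau_2)-2\beta+\mathcal O(1/d)$. Since $\mathbb E(v^T\mathcal H(x))^2\le6|v|^2$, the kernel on the left has operator norm $O(d^{-2})$. Since $\mathbb E(\alpha_xv^Tx)^2\le C|v|^2/d$, the kernel $\rho\alpha_x\alpha_y$ has operator norm $O(1/d)$. The remainders have Hilbert–Schmidt norm $O(1/d)$.

Thus $K_c$ has operator norm $O(1/d)$, which is (A5). As $K_c=\mathcal O(d^{-1/2})$, Hall's theorem applies. ∎

**Lemma 4.** *Let $f(x,y,z)$ be centred in each argument, with $\mathbb Ef(Y_1,Y_2,Y_3)^2=O(d)$. Consider the three variables obtained by inserting $Y_1$ in two arguments and $Y_2$ in the third. Suppose that each has second moment $O(d^2)$, and that its conditional mean given $Y_2$, called its contraction, has second moment $O(d)$. Then*
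$$\frac1{n^2}\sum_{i,j,l}f(Y_i,Y_j,Y_l)=\frac1{n^2}\sum_if(Y_i,Y_i,Y_i)+O_{\mathbb P}(\sqrt{d/n}).$$

*Proof.* The terms with distinct indices form a degenerate sum with second moment $O(n^{-4}n^3d)$. Split each term with exactly two equal indices into its contraction and a degenerate core of order two. The resulting sums have second moments $O(d/n)$ and $O(d^2/n^2)$. ∎

**Lemma 5.** *Let $F=\hat S-I$. Up to errors $o_{\mathbb P}(d^{-1/2})$,*
$$\operatorname{tr}(AF)=0,\qquad\operatorname{tr}(AF^2)=t_n,\qquad\operatorname{tr}\hat\Sigma^{-1}=\operatorname{tr}A+t_n,\qquad b(\hat\Sigma)=b(\Sigma)+\omega t_n.$$

*Proof.* We have $F=\bar H-\bar Y\bar Y^T$, where $\bar H=\mathbb Q_nH$ and $|\bar Y|^2=\mathcal O(d/n)$. The first claim follows from (F1) and (F2).

For the second, $\operatorname{tr}(AH_x^2)=d\operatorname{tr}A+\mathcal O(d^{3/2})$, while $\operatorname{tr}(AH_xH_y)$ is degenerate and $\mathcal O(d)$. The third follows from $\operatorname{tr}\hat\Sigma^{-1}=\operatorname{tr}(A\hat S^{-1})$, the Neumann series and (F3).

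Both $\log D_2$ and $\operatorname{tr}\Gamma_2$ have the form $\pm\operatorname{tr}\Gamma+\operatorname{tr}g(\Gamma)$ with $|g'(t)|\le4t$. By Weyl's inequality, replacing $\Sigma$ by $\hat\Sigma$ changes them by at most
$$\frac ad|\operatorname{tr}(\Sigma F)|+\frac{Ca^2}d\|F\|_{op}=(a+a^2)\,o_{\mathbb P}(d^{-3/2}).$$
The last claim now follows from the third, because $\operatorname{tr}(A\Gamma_2)=a-\frac{2a}d\operatorname{tr}\Gamma_2$ and $\mathbb E_a[D_2(1+\operatorname{tr}\Gamma_2)]=\omega+O(1/d)$. ∎

### A.3 Proof of Theorem 1

Call a term *negligible* if it is $o_{\mathbb P}(d^{-1/2}+\Delta_n)$. Note that $\sqrt{\Delta_n/d}\le d^{-1/4}(d^{-1/2}+\Delta_n)$ is negligible.

Put $\Xi=\sqrt n\,\mathbb Q_n\xi_{\hat\theta_n}$, so that $V_n=\|\Xi\|^2$. Put also
$$G=\mathbb G_n\Psi,\qquad M=\mathbb E_u[GG^*],\qquad\hat A=\hat S^{-1}A\hat S^{-1}.$$
By (F3), $\|\hat A-A\|_{op}=O_{\mathbb P}(\sqrt{d/n})$.

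**Step 1: the matrix $M$.** We have $M=n^{-1}\sum_{i,j}L_c(Y_i,Y_j)$. By Lemma 2(4), the off-diagonal part is $O_{\mathbb P}(1)$, and the diagonal part is within $O_{\mathbb P}(d/\sqrt n)$ of its mean. By Lemma 2(3,4) and (F4), that mean is $\vartheta I+O(1)$ in Frobenius norm. Hence
$$|M-\vartheta I|=O_{\mathbb P}(1),\qquad\|M\|_{op}=O_{\mathbb P}(1).\tag{A6}$$

**Step 2: decomposition.** By (A2), $\hat S\,\Xi=G+\sqrt n\,m+R+R'$, where
$$\begin{aligned}
R&=-(\mathbb G_n\chi)(\varphi_n-\varphi)+\mathrm i\sqrt n\,\bar Y(\bar Y^Tu)\varphi_0=\mathcal O(\sqrt{d/n}),\\
R'&=-(\mathbb G_n\chi)(\varphi-\varphi_0)+\mathrm i\sqrt n\,\bar Y(\bar Y^Tu)(\varphi_n-\varphi_0)=\mathcal O(\|m\|+d^{-3/2}).
\end{aligned}$$
The last bound uses Lemma 1. Since $\|G\|=O_{\mathbb P}(\sqrt d)$ and $\|m\|^2=\Delta_n/n$, the Cauchy–Schwarz inequality shows that every term of $\|\Xi\|^2$ containing $R'$ is negligible. So are the products of $R$ with itself and with $\sqrt n\,m$. The square of $\sqrt n\,m$ contributes $\Delta_n(1+o_{\mathbb P}(1))$.

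By (A5), $\sqrt n\langle m,G\rangle=O_{\mathbb P}(\sqrt{\Delta_n/d})$. Recall that $m$ has only a first coordinate. With $v=(\hat A-A)e_1$, (A6) therefore gives
$$\sqrt n\,\big|\mathbb E_u[m^*(\hat A-A)G]\big|\le C(\Delta_n\,v^TMv)^{1/2}=O_{\mathbb P}(\sqrt{\Delta_nd/n}).$$
Finally, $\mathbb E_u[G^*(\hat A-A)R]=O_{\mathbb P}(d^{3/2}/n)$. Up to negligible terms, we conclude that
$$V_n=\Delta_n+\operatorname{tr}(\hat AM)+2\langle G,R\rangle.\tag{A7}$$

**Step 3: $\langle G,R\rangle$ is negligible.** This term consists of two sums as in Lemma 4, with $f(x,y,z)=\langle\Psi_c(x),J(y)w(z)\rangle$. The pair $(J(y),w(z))$ equals $(-\chi(y),\,e^{\mathrm iu^Tz}-\varphi)$ or $(y,\ \mathrm i\varphi_0u^Tz)$.

In both cases, for fixed vector-valued $g$ and scalar $g_0$,
$$\mathbb E\langle g,J(Y)\rangle^2\le C\|g\|^2,\qquad\mathbb E\big|\mathbb E_u[g_0w(Y)]\big|^2\le Cd^{-1}\mathbb E_u|g_0|^2.\tag{A8}$$
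The first bound follows from (F1). For the second, (F4) shows that $z\mapsto\mathbb E_u[g_0w(z)]$ has squared Lipschitz constant at most $Cd^{-1}\mathbb E_u|g_0|^2$. A 1-Lipschitz function of $Y$ has variance at most $2$, by the Gaussian Poincaré inequality given $\zeta$.

We now check the conditions of Lemma 4. We have $f=\mathcal O(d)$ whichever arguments coincide.

- With distinct arguments, and for the contraction over $y=z$, (A5) gives second moment $O(1)$.
- The contraction over $x=z$ is $\langle g,J(y)\rangle$ with $g=\mathbb E[\Psi_c(Y)\overline{w(Y)}]=\mathcal O(\sqrt d)$.
- The contraction over $x=y$ is $\mathbb E_u[g_0w(z)]$ with $g_0=\mathbb E[\Psi_c(Y)^*AJ(Y)]=\mathcal O(d)$.

By (A8), the last two have second moment $O(d)$. Thus $\langle G,R\rangle=O_{\mathbb P}(\sqrt{d/n})$.

**Step 4: the term $\operatorname{tr}(\hat AM)$.** Expand
$$\hat A=A-(FA+AF)+(F^2A+FAF+AF^2)+\cdots.$$
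The remainder contributes $O_{\mathbb P}(d(d/n)^{3/2})$. The quadratic part has Frobenius norm $O_{\mathbb P}(d^{3/2}/n)$. By (A6) and Lemma 5, it contributes $3\vartheta t_n$ up to a negligible term. By (A6), the linear part contributes $-2\langle G,\bar HG\rangle+O_{\mathbb P}(d/n)$.

To evaluate $\langle G,\bar HG\rangle$, apply Lemma 4 to
$$f(x,y,z)=\langle\Psi_c(x),H_z\Psi_c(y)\rangle=\operatorname{tr}\big(AH_zL_c(y,x)\big).$$

- With distinct arguments, the second moment is $O(1)$, by (F1) and Lemma 2(4).
- For $x=y$ it is $O(d^2)$. The contraction has second moment at most $C|\mathbb EL_c(Y,Y)|^2=O(d)$.
- For $z=y$ we have $f=\mathcal O(d)$. The contraction is $\langle\Psi_c(x),g\rangle$ with $g=\mathbb E[H_Y\Psi_c(Y)]$. Since $\mathbb E|H_Yv|^2\le Cd|v|^2$, we have $\|g\|^2=O(d^2)$. Then (A5) gives second moment $O(d)$.
- The case $z=x$ is the same, with $g=A^{-1}\mathbb E[H_YA\Psi_c(Y)]$.

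By Lemma 2(3,4), $f(Y,Y,Y)=\vartheta d\operatorname{tr}A+\mathcal O(d^{3/2})$. Hence $\langle G,\bar HG\rangle=\vartheta t_n+o_{\mathbb P}(d^{-1/2})$, and
$$\operatorname{tr}(\hat AM)=\|G\|^2+\vartheta t_n+o_{\mathbb P}(d^{-1/2}).$$

**Step 5: conclusion.** We have $\|G\|^2=\sigma N_n+n^{-1}\sum_iK_c(Y_i,Y_i)$. By Lemma 2(5,6), the average equals $\operatorname{tr}A+\bar a-b(\Sigma)+o_{\mathbb P}(d^{-1/2})$. Up to negligible terms, (A7) becomes
$$V_n=\Delta_n+\operatorname{tr}A+\bar a-b(\Sigma)+\vartheta t_n+\sigma N_n.\tag{A9}$$
By (A2), $\frac{n-1}nT_n=V_n-\operatorname{tr}\hat\Sigma^{-1}-\bar a$. The factor $\frac{n-1}n$ has a negligible effect, so Lemmas 3 and 5 give (1) and (2). ∎

### A.4 Proof of Theorem 2

Let $h_c(x,y)=\langle\xi(x)-m,\xi(y)-m\rangle$. The Hoeffding decomposition reads
$$T_n^0=\Delta_n+2\sqrt n\langle m,\mathbb G_n\xi\rangle+\frac1{n-1}\sum_{i\ne j}h_c(Y_i,Y_j).$$
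By Lemma 2(1), $h_c=\psi(s)\rho+\mathcal O(1)$. Hence $h_c=\mathcal O(\sqrt d)$, its operator norm is $O(1)$, and $2\mathbb Eh_c^2\sim\sigma_0^2$. Hall's theorem applies to the last term. The middle term is $O_{\mathbb P}(\sqrt{\Delta_n})=o_{\mathbb P}(\sigma_0+\Delta_n)$. ∎

### A.5 Proof of Theorem 3

Put $c_n=\sqrt{d+\Delta_n}$. By (1), $T_n=\Delta_n-b(\Sigma)+o_{\mathbb P}(c_n^2)$. It suffices to prove that $T_n^w$ and $T_n^\star$ are $o_{\mathbb P}(c_n^2)$ under the joint law of data and resampling. By Markov's inequality, their conditional quantiles are then $o_{\mathbb P}(c_n^2)$ too.

Let $\mathbb Q_n^\star$ be the empirical measure of the resample. Put $\mathbb G^\star=\sqrt n(\mathbb Q_n^\star-\mathbb Q_n)$ and $\mathbb G^wf=n^{-1/2}\sum_iW_if(Y_i)$. For $\mathbb G'\in\{\mathbb G^\star,\mathbb G^w\}$ and $f,g\in\{\xi,\eta,\Psi\}$,
$$\langle\mathbb G'f,\mathbb G'g\rangle=\mathbb E\langle f(Y),g(Y)\rangle+O_{\mathbb P}(\sqrt d).\tag{A10}$$
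Indeed, the off-diagonal part is conditionally centred. Its conditional variance is at most $2n^{-2}\sum_{i,j}\langle f(Y_i),g(Y_j)\rangle^2$, which is $O_{\mathbb P}(d)$ by Lemma 2(1). The diagonal part is an average of terms of size $\mathcal O(d)$, and $\mathbb Q_nf$ and $\mathbb Q_ng$ are $\mathcal O(1)$.

Let $P\in\{\mathbb Q_n,\mathbb Q_n^\star\}$ have mean and covariance $\theta_P=(\nu,S)$. By (F2) and Lemma 1,
$$\nu=\mathcal O(\sqrt{d/n}),\qquad S-I=\mathcal O(d/\sqrt n),\qquad\varphi_P-\varphi_0=\mathcal O(1/d).$$
Since $\xi_{\theta_P}(z)=S^{-1}\{\xi(z)-(\nu+\mathrm i(S-I)u)e^{\mathrm iu^Tz}\}$, it follows that
$$\|\mathbb G'\xi_{\theta_P}-\mathbb G'\xi\|=o_{\mathbb P}(\sqrt d),\qquad\|\mathbb Q_n\xi_{\theta_P}\|=o_{\mathbb P}(1).$$
Now
$$\tfrac{n-1}nT_n^w=\|\mathbb G^w\xi_{\hat\theta_n}\|^2-\mathbb Q_n\|\xi_{\hat\theta_n}\|^2,\qquad(n-1)U_n^\star h_{\theta_n^\star,n}=\|\mathbb G^\star\xi_{\theta_n^\star}\|^2-\mathbb Q_n^\star\|\xi_{\theta_n^\star}-\mathbb Q_n\xi_{\theta_n^\star}\|^2.$$
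By (A10) and (A2), each of the four terms on the right is $\operatorname{tr}A+o_{\mathbb P}(d)$. Both differences are therefore $o_{\mathbb P}(d)$.

It remains to treat the correction term of $T_n^\star$. The derivative of $\xi_\theta$ in a direction $(\delta_\nu,\delta_S)$ is
$$\dot\xi_\theta(z)=-S^{-1}\big\{\delta_\nu+\delta_SS^{-1}(z-\nu)\big\}e^{\mathrm iu^Tz}.\tag{A11}$$
Take the direction $\theta_n^\star-\hat\theta_n$ and put $\Xi_P=\sqrt nP\xi_{\theta_P}$. Up to the factor $2n/(n-1)$, the correction term is the value at $P=\mathbb Q_n^\star$ minus the value at $P=\mathbb Q_n$ of
$$\langle\sqrt nP\dot\xi_{\theta_P},\Xi_P\rangle-P\langle\dot\xi_{\theta_P},\xi_{\theta_P}\rangle.$$
Here $P\langle\dot\xi_{\theta_P},\xi_{\theta_P}\rangle=-\operatorname{tr}(S^{-1}AS^{-1}\delta_S)=o_{\mathbb P}(d)$.

By (A2), $\Xi_P=\sqrt nP\Psi+o_{\mathbb P}(c_n)$, and this is $O_{\mathbb P}(c_n)$. Also $\sqrt n(\delta_\nu+\mathrm i\delta_Su)=\mathbb G^\star\chi+\mathcal O(\sqrt{d/n})$. For both choices of $P$ we get
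$$\sqrt nP\dot\xi_{\theta_P}=-S^{-1}\big\{\sqrt n(\delta_\nu+\mathrm i\delta_Su)\varphi_P+\delta_S\Xi_P\big\}=-\mathbb G^\star\eta+o_{\mathbb P}(c_n).$$
The correction term is thus $-2\langle\mathbb G^\star\eta,\mathbb G^\star\Psi\rangle+o_{\mathbb P}(c_n^2)$. This is $o_{\mathbb P}(c_n^2)$ by (A10) and Lemma 2(5). ∎

### A.6 Proof of Theorem 4

**The parametric bootstrap.** Under $H_0^C$, the expansions (1), (2) and (A9) hold along every sequence of covariance matrices allowed by Assumption 2. They therefore hold uniformly over such matrices, and by (F3) we may apply them conditionally with $\hat\Sigma$ in place of $\Sigma$. This replacement changes $\sigma$, $\omega$, $\vartheta$ and $t_n$ by factors $1+o_{\mathbb P}(1)$.

By (1), the bootstrap quantile for $T_n$ is
$$-b(\hat\Sigma)-\omega t_n+\sigma z_\gamma+o_{\mathbb P}(\sigma+t_n).$$
Comparison with (2) proves part 1.

Put $\hat v=\operatorname{tr}\hat\Sigma^{-1}+\bar a-b(\hat\Sigma)$. By (A9), the bootstrap quantile for $V_n$ is $\hat v+\vartheta t_n+\sigma z_\gamma+o_{\mathbb P}(\sigma+t_n)$. By (A9) and Lemma 5, $V_n=\hat v+\sigma N_n+o_{\mathbb P}(\sigma)$. This proves part 2.

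**The influence-adjusted bootstrap.** Under $H_0^C$, the means of $\Psi(Y)$, $r(Y)$ and $Yr(Y)$ vanish. We work on the event where $\|F\|_{op}\le\frac12$ and $\|M\|_{op}\le C$. For large $C$ and $n$, its probability is arbitrarily close to one.

Put $y_i=Y_i-\bar Y$. By (A11), the bootstrap statistic is $n^{-1}\sum_{i,j}W_iW_j\tilde K_{ij}$, where
$$\tilde K_{ij}=\langle\tilde\Psi_i,\tilde\Psi_j\rangle,\qquad\tilde\Psi_i=\hat S^{-1}y_i\,\hat r_i-\mathrm iu\,(e^{\mathrm iu^TY_i}-\varphi_n).$$
Here $\hat r_i$ is the least-squares residual of $e^{\mathrm iu^TY_i}$ on $(1,Y_i)$. Since $e^{\mathrm iu^Tz}-r(z)$ is affine in $z$,
$$\hat r_i=r(Y_i)-p_i,\qquad p_i=\mathbb Q_nr+y_i^T\hat S^{-1}v,\qquad v=\frac1n\sum_ly_l\,r(Y_l).$$
By (A1), $\sqrt n\,v=G+\mathcal O(1)$. Then (A6) gives
$$\mathbb E_u|p_i|^2=\mathcal O(d/n),\qquad\mathbb E_u|v|^2=\vartheta d/n+O_{\mathbb P}(\sqrt d/n).\tag{A12}$$

Write
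$$K_{ij}=K(Y_i,Y_j),\quad\rho_{ij}=Y_i^TAY_j,\quad k_{ij}=k_r(Y_i,Y_j),\quad\hat\rho_{ij}=y_i^T\hat Ay_j,\quad\hat k_{ij}=\mathbb E_u[\hat r_i\overline{\hat r_j}].$$
Compare $\tilde\Psi_i$ with (A1). In $L^2(u)$, the factors $y_i^T\hat S^{-1}Au$, $\hat r_i$ and $\varphi_n$ differ from $Y_i^TAu$, $r(Y_i)$ and $\varphi_0$ by $\mathcal O(\sqrt{d/n})$. For the first and third factor this holds in every $L^p(u)$. Hence, for all $i,j$,
$$\tilde K_{ij}-K_{ij}=\hat\rho_{ij}(\hat k_{ij}-k_{ij})+(\hat\rho_{ij}-\rho_{ij})k_{ij}+\mathcal O(\sqrt{d/n}).\tag{A13}$$

By (F3), $\hat\rho_{ij}-\rho_{ij}=\mathcal O(d\sqrt{d/n})$. Given $Y_i$, the terms $k_{il}$ and $Y_lk_{il}$ with $l\ne i$ are centred. So (F2) and Lemma 2(3) give
$$\mathbb E_u[r(Y_i)\overline{p_j}]=\frac1n\sum_lk_{il}\,(1+y_j^T\hat S^{-1}y_l)=\mathcal O(n^{-1/2}).$$
Together with (A12), this yields $\hat k_{ij}-k_{ij}=\mathcal O(n^{-1/2})$.

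*Off-diagonal terms.* For $i\ne j$, the right side of (A13) is now $\mathcal O(\sqrt{d/n})$. The off-diagonal part of the bootstrap statistic is therefore
$$\frac1n\sum_{i\ne j}W_iW_jK_{ij}+o_{\mathbb P}(\sigma).$$
Take an independent copy $W'$ of the multipliers. By the bounds in the proof of Lemma 3, Hall's theorem applies to every nonzero linear combination of the cores $W_iW_jK_{ij}$ and $W_i'W_j'K_{ij}$. The two sums, divided by $\sigma$, thus converge to independent standard normal variables. At each point, the conditional distribution function of one sum therefore has mean tending to $\Phi$ and variance tending to $0$.

*Diagonal terms.* We average the two products in (A13) over $i=j$. For the first, use $\hat\rho_{ii}=\operatorname{tr}A+\mathcal O(\sqrt d)$, Pythagoras' theorem and (A12). The average is
$$-\operatorname{tr}A\cdot\mathbb E_u\big[|\mathbb Q_nr|^2+v^*\hat S^{-1}v\big]+O_{\mathbb P}(\sqrt{d/n})=-\vartheta t_n+o_{\mathbb P}(\sigma).$$

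For the second, write $k_{ii}=\vartheta+q_i$ with $q_i=\mathcal O(d^{-1/2})$. The average of $\hat\rho_{ii}$ is $\operatorname{tr}\hat\Sigma^{-1}$, and that of $\rho_{ii}$ is $\operatorname{tr}A+O_{\mathbb P}(\sqrt{d/n})$. By Lemma 5, the constant $\vartheta$ contributes $\vartheta t_n+o_{\mathbb P}(\sigma)$. The $q_i$ contribute
$$\operatorname{tr}\Big[(\hat A-A)\frac1n\sum_iH_{Y_i}q_i\Big]+\operatorname{tr}(\hat A-A)\,\frac1n\sum_iq_i+O_{\mathbb P}(\sqrt{d/n}).$$
Both averages here are $O_{\mathbb P}(d^{-1/2})$, by (F2) and (F4). Moreover, $|\hat A-A|$ and $\operatorname{tr}(\hat A-A)$ are $o_{\mathbb P}(1)$. This contribution is therefore $o_{\mathbb P}(\sigma)$.

The two terms $\mp\vartheta t_n$ cancel. By Lemma 2(5,6), the bootstrap quantile is
$$\operatorname{tr}A+\bar a-b(\Sigma)+\sigma z_\gamma+o_{\mathbb P}(\sigma).$$
Comparison with (A9) proves part 3. ∎

### A.7 Proof of Corollary 1

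By (F3), $\sigma(\hat\Sigma)/\sigma\to1$ in probability, under the null and the alternative alike. Apply (2) conditionally to the Gaussian bootstrap sample, as in Section A.6. This shows that both critical values equal $\sigma z_\gamma+o_{\mathbb P}(\sigma)$. Now apply (2) to the data, along subsequences on which $\Delta_n/\sigma$ converges in $[0,\infty]$. The rejection probability is $\Phi(\Delta_n/\sigma-z_\gamma)+o(1)$. ∎
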